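\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{defin}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\newenvironment{pf}{\noindent\textsc{Proof. }}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cyc}{\operatorname{cyc}}

\begin{document}

\title{When is any imitation rule unbeatable?\\ Converse theorems for analytic games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Duersch, Oechssler, and Schipper showed that tit-for-tat is essentially unbeatable in a symmetric two-player game precisely when the game has an exact potential. We show that, for real-analytic payoffs on a convex body in $\R^d$, no other rule gets past this boundary once the cost of actions is allowed to vary. Suppose there is no exact potential. If $d\geq 2$, then for almost every quadratic cost function, every player who only copies past actions suffers a total loss growing at least like a power of time, unless he starts at an action that nothing beats. Memory, randomization, and knowledge of the game do not help. The exponent tends to one as the rank of the skew-symmetric part of the cross-derivative matrix grows. In any dimension, every learning rule, even one that experiments freely, suffers an unbounded loss for some continuous cost function that it does not know in advance. We also characterize the deterministic rules that are essentially unbeatable in all exact potential games. The stationary memory-one rules among them are exactly the imitation rules of those authors.

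\medskip
\noindent \textbf{JEL-Classifications: } C72, C73, D43, D83.
\end{abstract}

\newpage

\section{Introduction}

One reason given for the success of tit-for-tat since the tournaments of Axelrod (1980) is that it never falls far behind its opponent. Duersch, Oechssler, and Schipper (2014), henceforth DOS, determined how far this observation extends. They call a rule \emph{essentially unbeatable} in a symmetric two-player game if no opponent can accumulate a lead larger than the largest lead available in a single period. Tit-for-tat has this property if and only if the game has an exact potential. A potential is also sufficient for a wider class of imitation rules, but for these rules it is no longer necessary.

This leaves two questions. Is the potential condition a limit of tit-for-tat only, which a better rule would overcome? And, as DOS ask at the end of their paper, are there rules outside their class that do equally well?

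We study the first question for real-analytic payoffs on a compact convex action set in $\R^d$. As in most applications, a player's payoff includes a cost that depends only on his own action. Costs do not affect whether there is an exact potential, so the guarantee of tit-for-tat holds for all of them. We show that without a potential no rule has such a guarantee, even if the one-period bound is replaced by an arbitrary finite bound.

Call a player a \emph{copier} if he uses only actions that have been played before. He may remember everything, randomize, know the payoffs, and even know what his opponent is going to play. Suppose that $d\geq2$ and that there is no exact potential. For almost every quadratic cost function, and every initial action that can be beaten at all, we construct one sequence of actions against which every copier loses at least $bT^{\gamma}$ in the first $T$ periods, with $b,\gamma>0$ (Theorem~\ref{main}). If the skew-symmetric part of the cross-derivative matrix has large rank $r$, this holds for every smooth cost function with $\gamma=1-Cr^{-1/3}$, so the loss is nearly linear (Theorem~\ref{rate}). The freedom to try new actions does not restore the guarantee. In any dimension, every learning rule has an unbounded loss for some continuous cost function that it does not know in advance (Theorem~\ref{learning}).

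We answer the second question for deterministic rules. Such a rule is essentially unbeatable in all exact potential games if and only if, whenever it is behind, it plays an action that has been revealed to beat some other action by at least the current deficit (Theorem~\ref{rules}). For stationary rules with one period of memory, this gives exactly the class of DOS.

The idea behind the lower bounds can be seen in rock-paper-scissors with qualities. Let $R_q$, $P_q$, and $S_q$ be the three moves at quality $q$. A player's lead in a period is the usual $1$, $0$, or $-1$, plus the difference in quality. The copier starts at $R_0$, and the opponent\footnote{As in DOS, the player who follows a rule is ``he'' and the opponent is ``she''.} plays
\[
R_1,\ R_2,\ R_3,\ P_3,\ P_4,\ P_5,\ S_5,\ S_6,\ S_7,\ R_7,\ \dots
\]
Each of these actions beats \emph{every} earlier one by at least $1$, so it does not matter which one is copied. She gains $3$ for every $2$ units by which quality rises. If only quality mattered, tit-for-tat would pay her once for each unit. With a bounded range of qualities her gain is still bounded. But suppose that a similar cycle is available at every scale. Then each stretch of rising quality can be replaced by a small copy of the whole pattern, and the factor $3/2$ compounds without limit. Most of our work goes into finding such a structure in every analytic game without a potential.

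Earlier money pumps exploit particular rules. Duersch, Oechssler, and Schipper (2012) show that in finite games imitate-if-better can be exploited without bound exactly when there is a generalized rock-paper-scissors cycle. Ueda (2022, 2023) relates unbeatable imitation to zero-determinant strategies and treats imitate-if-better with more than two players. Repeating a cycle does not work against a good copier: if he mixes optimally over the actions seen so far, he loses in expectation only when a new action appears. Feldman, Kalai, and Tennenholtz (2010) show that in finite symmetric games one can hold the loss to $O(\sqrt T)$ without seeing payoffs, and Ablin and Cohen (2025) extend this to Markov games. The difficulty there is missing payoff information, whereas our lower bounds hold with payoffs observed. Rivkin (2000) argues, in a model of search on rugged landscapes, that interactions among many decisions deter imitation. Theorem~\ref{rate} gives a strategic reason for a similar conclusion.

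The compounding effect has a precedent in geometry. Antonelli and Young (2024) construct vertical curves of Hausdorff dimension greater than two in the first Heisenberg group, which is the case $n=1$ of the model in Lemma~\ref{symp}. Cebra and Strang (2023) use the skew-symmetric cross derivatives to measure cyclic competition among similar types. We know of no earlier use of these ideas to bound the performance of imitation.

Section~\ref{model} sets up the model. Section~\ref{ladders} recalls what we need about potential games and constructs the opponent's sequences in two model games. Section~\ref{results} contains the theorems and some applications, and Section~\ref{discussion} discusses their limits.

\section{Model\label{model}}

Both players choose actions from a compact convex set $X\subset\R^d$ with nonempty interior $X^\circ$. A player who chooses $x$ against $y$ receives $\pi(x,y)$, where $\pi$ is continuous. We call $\pi$ \emph{analytic} (\emph{smooth}) if it is also real-analytic (infinitely differentiable) on $X^\circ\times X^\circ$. The relative payoff is
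\[
\Delta(x,y)=\pi(x,y)-\pi(y,x).
\]
Action $x$ \emph{beats} $y$ if $\Delta(x,y)>0$. An action is \emph{beaten} if some action beats it, and \emph{unbeaten} otherwise.\footnote{Unbeaten actions are the finite population evolutionarily stable strategies of Schaffer (1988).} A \emph{cost function} is a continuous map $c:X\to\R$. It defines the game
\[
\pi_c(x,y)=\pi(x,y)-c(x),\qquad \Delta_c(x,y)=\Delta(x,y)-c(x)+c(y).
\]

In period $t=0,1,\dots$ the opponent plays $x_t$ and the player plays $y_t$. The initial action $y_0$ is given. His \emph{loss} over $T$ periods is
\[
L_T=\sum_{t=0}^{T-1}\Delta(x_t,y_t),
\]
with $\Delta_c$ in place of $\Delta$ when the game is $\pi_c$.

\begin{defin}[Unbeatability and money pumps]
A rule is \emph{essentially unbeatable} if $L_T\leq\max_{x,y}\Delta(x,y)$ for all $T$, all $y_0$, and all sequences $(x_t)$. It is \emph{subject to a money pump} if $\sup_T\mathbb{E}L_T=\infty$ for some $y_0$ and some sequence $(x_t)$.
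\end{defin}

\begin{defin}[Imitation rules and copiers]\label{imit}
A player follows a \emph{DOS imitation rule} if, for all $t\geq1$, $y_t\in\{x_{t-1},y_{t-1}\}$, and $y_t=x_{t-1}$ whenever $x_{t-1}$ beats $y_{t-1}$. \emph{Tit-for-tat} is the rule $y_t=x_{t-1}$. A player is a \emph{copier} if
\[
y_t\in\{y_0,x_0,\dots,x_{t-1}\}\quad\mbox{for all }t.
\]
\end{defin}

Nothing is assumed about how a copier selects from this set. The class contains the DOS imitation rules, and hence imitate-the-best (Vega-Redondo, 1997, without mutations), as well as proportional imitation (Schlag, 1998) and versions of these rules with longer memory.

\begin{defin}[Learning rule]
A \emph{learning rule} specifies $y_t\in X$, for each $t\geq1$, as a Borel function of both players' past actions and realized payoffs and of a private random seed. It is \emph{deterministic} if it ignores the seed.
\end{defin}

A learning rule may play any action. When we apply one rule to all the games $\pi_c$, it may be tailored to $\pi$, but it learns about $c$ only from the history. Some such restriction is unavoidable, because a player who knows the game and can use every action secures an expected loss of at most zero by a minimax strategy.

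\section{Exact potential games and ladders\label{ladders}}

The game has an \emph{exact potential} (Monderer and Shapley, 1996) if some function $P$ satisfies
\[
\pi(x,y)-\pi(x',y)=P(x,y)-P(x',y)=P(y,x)-P(y,x')
\]
for all $x,x',y$. Write
\[
\cyc(x,x',x'')=\Delta(x,x')+\Delta(x',x'')+\Delta(x'',x).
\]
This function is the same for $\pi$ and for every $\pi_c$.

\begin{rem}\label{known}
The following are equivalent: (i) the game has an exact potential; (ii) $\Delta(x,y)=f(x)-f(y)$ for a continuous $f$; (iii) $\cyc\equiv0$; (iv) tit-for-tat is essentially unbeatable. When they hold, every DOS imitation rule is essentially unbeatable.
\end{rem}

Apart from (iii), this is Remark~1, Theorem~1, and Proposition~1 of DOS. Clearly (ii) implies (iii), and (iii) gives (ii) with $f=\Delta(\cdot,x'')$ for any fixed $x''$. If $\pi$ is analytic and has no exact potential, the identity theorem shows that $\cyc\neq0$ on a dense subset of $(X^\circ)^3$.

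\begin{defin}[Ladder]
Let $\beta>0$. A sequence of actions $x_0,x_1,\dots$ is a \emph{$\beta$-ladder} if there is $b>0$ such that $\Delta(x_t,x_s)\geq b(t+1)^{-\beta}$ for all $s<t$.
\end{defin}

\begin{lem}\label{pump}
Suppose every nonempty open subset of $X^\circ$ contains a $\beta$-ladder. Then for every beaten $y_0$ there are $b>0$ and a sequence $(x_t)$ against which every copier starting at $y_0$ has $L_T\geq bT^{1-\beta}$ for all $T\geq1$.
\end{lem}

\begin{pf}
For some $\delta>0$ the open set $\{x\in X^\circ:\Delta(x,y_0)>\delta\}$ is nonempty. Let the opponent play a ladder in this set, with its constant $b$ reduced so that $b\leq\delta$. Every action available to the copier in a period $t<T$ loses at least $b(t+1)^{-\beta}\geq bT^{-\beta}$.
\end{pf}

In an exact potential game there is no $\beta$-ladder with $\beta<1$, since $\sum_t\Delta(x_{t+1},x_t)$ telescopes. We now construct such ladders in two model games. The term $E$ in the next lemma provides slack that will absorb approximation errors.

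\begin{lem}\label{self}
Let $K$ be a nonempty compact set, let $D,E:K\times K\to\R$ be continuous with $E\geq0$, and let $N\geq2$ and $0<\lambda<1$. Suppose that maps $S_1,\dots,S_N:K\to K$ satisfy, for all $p,p'\in K$,
\[
D(S_ip,S_ip')=\lambda D(p,p'),\qquad E(S_ip,S_ip')=\lambda E(p,p'),
\]
and $D(S_jp,S_ip')>0$ whenever $j>i$. Then for every $\beta>\beta_0:=\log(1/\lambda)/\log N$ there are $b>0$ and a sequence $(p_t)$ in $K$ with
\[
D(p_t,p_s)\geq b\left((t+1)^{-\beta}+E(p_t,p_s)\right)\quad\mbox{for all }s<t.
\]
\end{lem}

\noindent Here and below the maps $S_i$ are continuous.

\medskip
\begin{pf}
By compactness there is $b_0>0$ such that $D\geq b_0(1+E)$ at all pairs $(S_jp,S_ip')$ with $j>i$. Fix $p^*\in K$, and associate with a word $i_1\dots i_n$ the point $S_{i_1}\cdots S_{i_n}p^*$. Suppose two words share their first $h$ letters, and the first word has the larger letter in position $h+1$. By the scaling relations, their points satisfy $D\geq b_0(\lambda^h+E)$.

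Choose an integer $\ell\geq1$ with $\beta_0(1+1/\ell)\leq\beta$. For $j\geq0$, let block $j$ consist of the words formed by $j$ copies of the letter $N$, then the letter $1$, then $\ell j$ arbitrary letters. List the blocks in order, each of them lexicographically, and let $p_t$ be the point of word number $t$.

No listed word is a prefix of another, and of any two, the later one has the larger letter where they first differ. If word $t$ lies in block $j$, then it shares an initial segment of length $h\leq(\ell+1)j$ with any earlier word, and $t+1\geq N^{\ell(j-1)}$. Hence
\[
\lambda^h\geq\lambda^{\ell+1}\left(N^{\ell(j-1)}\right)^{-\beta_0(1+1/\ell)}\geq\lambda^{\ell+1}(t+1)^{-\beta}.
\]
Take $b=b_0\lambda^{\ell+1}$.
\end{pf}

In the first model an action consists of a position $z$ and a quality $q$, and the relative payoff is $q-q'+(z-z')^k$.

\begin{lem}\label{planar}
For every odd $k\geq3$ there are $\beta_k\in(0,1)$, $b>0$, and a bounded sequence $(z_t,q_t)$ in $\R^2$ such that, for all $s<t$,
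\[
q_t-q_s+(z_t-z_s)^k\geq b\left((t+1)^{-\beta_k}+|q_t-q_s|+|z_t-z_s|^k\right).
\]
\end{lem}

\begin{pf}
We apply Lemma~\ref{self} with $D=q-q'+(z-z')^k$ and $E=|q-q'|+|z-z'|^k$. Let $\mu=\max_{|u|\leq1}|u-u^k|<1$. Choose $\mu<h<g<1$ and an integer $J$ with $J(g-h)>3$. Put $H=Jh+1$ and $K=[0,1]\times[0,H]$. For small $\rho>0$ let $\lambda=\rho^k$ and $\sigma=(H+2)\lambda$. For $j\in\{0,\dots,J-1\}$ and each multiple $u$ of $\sigma$ in $[0,g]$, define
\[
S_{j,u}(z,q)=(g-u+\rho z,\ jh+u+\lambda q).
\]
Order these maps lexicographically by $(j,u)$. They scale $D$ and $E$ by $\lambda$, and for small $\rho$ they send $K$ into $K$. Their number $N$ is at least $Jg/\sigma$, so
\[
N\lambda\geq\frac{Jg}{Jh+3}>1,
\]
which means that $\beta_0<1$.

It remains to check positivity. Let $(j,u)$ come after $(j',u')$ and put $\delta=u-u'$. Then
\[
D(S_{j,u}p,S_{j',u'}p')\geq(j-j')h+\delta-\lambda H-(\delta+\rho)^k.
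\]
If $j>j'$, the right side is at least $h-\mu-o(1)$ as $\rho\to0$, uniformly in $|\delta|\leq g$. If $j=j'$, then $\delta\in[\sigma,g]$, and the right side is concave on this interval. At $\delta=g$ it tends to $g-g^k>0$. At $\delta=\sigma$ it equals $\lambda(2-(1+\sigma/\rho)^k)$, and $\sigma/\rho\to0$. So it is positive in all cases when $\rho$ is small.
\end{pf}

In the second model the position lies in $\R^{2n}$. Let $\omega((u,v),(u',v'))=u\cdot v'-v\cdot u'$ be the standard symplectic form, and for $p=(z,q)\in\R^{2n}\times\R$ put
\[
D_n(p,p')=q-q'+\omega(z,z').
\]

\begin{lem}\label{symp}
There is an absolute constant $C_1$ such that, for all integers $m\geq1$ and $n\geq C_1m^3$, there are $b>0$ and a bounded sequence $p_t=(z_t,q_t)$ with
\[
D_n(p_t,p_s)\geq b\left((t+1)^{-11/m}+|z_t-z_s|^2\right)\quad\mbox{for all }s<t.
\]
\end{lem}

\begin{pf}
We begin with a standard low-rank approximation of the greater-than matrix (compare Alon, Lee, Shraibman, and Vempala, 2013). Number the $N=2^m$ leaves of a binary tree of depth $m$ from left to right. Let $u_i$ and $v_i$ be the indicator vectors of the inner nodes at which the path to leaf $i$ turns right and left, respectively. Then $u_j\cdot v_i$ is $1$ if $j>i$ and $0$ otherwise, and all squared norms are at most $m$.

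The lemma of Johnson and Lindenstrauss (1984) says that any $M$ points of a Euclidean space can be mapped linearly into $\R^n$ with all squared distances preserved up to a factor $1\pm\varepsilon$, provided $n$ is at least an absolute constant times $\varepsilon^{-2}\log M$. Apply it to the $u_i$, the $v_i$, and the origin, with $\varepsilon=1/(8m)$. This is possible when $n\geq C_1m^3$, and it changes each $u_j\cdot v_i$ by at most $2\varepsilon m=1/4$. Let $\zeta_i\in\R^{2n}$ be the pair of images of $u_i$ and $v_i$. Then
\[
1/2\leq\omega(\zeta_j,\zeta_i)\leq3/2\quad\mbox{for }j>i.
\]

Let $Z$ be the convex hull of the points $\pm2\zeta_i$. For $z,z'\in Z$ we have $|\omega(\zeta_i,z)|\leq3$ and $|\omega(z,z')|\leq6$. Put $K=Z\times[-1,1]$, $\rho=1/32$, and
\[
S_i(z,q)=\left(\zeta_i+\rho z,\ \rho^2q+\rho\,\omega(\zeta_i,z)\right).
\]
These maps send $K$ into $K$. Direct expansion shows that they scale $D_n$ and $E=|z-z'|^2$ by $\lambda=\rho^2=2^{-10}$, and that for $j>i$,
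\[
D_n(S_jp,S_ip')\geq1/2-12\rho-8\rho^2>0.
\]
Lemma~\ref{self} applies with $\beta_0=10/m$.
\end{pf}

The first model enters general games through the following observation.

\begin{lem}\label{factor}
Let $G(z,z',q)$ be analytic and not identically zero near the origin of $\R^3$. Suppose $G(z,z',q)=-G(z',z,q)$ and $(\partial_1G)(z,z,q)=0$. Then $G=(z-z')^kB$ near the origin, where $k\geq3$ is odd, $B$ is analytic, and $B(z,z,q)\neq0$ at points arbitrarily close to the origin.
\end{lem}

\begin{pf}
Expand $G$ in powers of $z-z'$, with coefficients analytic in $(z+z')/2$ and $q$. Antisymmetry removes the even powers, and the derivative condition removes the first. Let $k$ be the least power whose coefficient is not identically zero.
\end{pf}

\section{Results\label{results}}

For $\theta=(v,w)\in\R^d\times\R$ let $c_\theta(x)=v\cdot x+w|x|^2$. We call these the \emph{quadratic cost functions}. The zero set of a nonzero polynomial has Lebesgue measure zero, so our main result applies to almost all of them.

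\begin{theo}\label{main}
Let $d\geq2$, and let $\pi$ be analytic without an exact potential. There are $\gamma>0$ and a nonzero polynomial $Q$ on $\R^{d+1}$ with the following property. If $Q(\theta)\neq0$ and $y_0$ is beaten in $\pi_{c_\theta}$, then there are $b>0$ and a sequence $(x_t)$ against which every copier starting at $y_0$ has, in the game $\pi_{c_\theta}$,
\[
L_T\geq bT^\gamma\quad\mbox{for all }T\geq1.
\]
\end{theo}

The inequality holds for every realization of the copier's random choices. The condition on $y_0$ is necessary, since a player who starts at an unbeaten action can stay there.

\medskip
\begin{pf}
Let $a(x)=\nabla_1\Delta(x,x)$ be the gradient in the first argument, evaluated on the diagonal. Write $\Delta_\theta=\Delta_{c_\theta}$ and $a_\theta=a-\nabla c_\theta$. If $\Omega$ is a skew-symmetric matrix, then $a_\theta\cdot\Omega a_\theta=0$, so nearby actions on an orbit of the vector field $\Omega a_\theta$ tie to first order. We find orbits on which they do not tie exactly, and place the first model next to them.

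\emph{Step 1: one cost function.} The non-collinear triples whose circumscribed circle lies in $X^\circ$ form a nonempty open set. Hence some circle in $X^\circ$ contains a triple with $\cyc\neq0$. Let $m$ be its center, and let $\Omega$ be the skew-symmetric matrix that generates rotation in its plane. The circle is an orbit of
\[
\xi'=\Omega\left(\xi-m+\varepsilon a(\xi)\right)
\]
for $\varepsilon=0$. By continuous dependence on parameters, for some $\varepsilon>0$ this equation has an orbit in $X^\circ$ that still contains a triple with $\cyc\neq0$.

Put $\theta_0=(m/\varepsilon,-1/(2\varepsilon))$. Then $\varepsilon a_{\theta_0}(x)=x-m+\varepsilon a(x)$, so this is an orbit of $\Omega a_{\theta_0}$. As costs do not change $\cyc$, two points of the orbit have $\Delta_{\theta_0}\neq0$. Call one of them $\bar x$.

\emph{Step 2: almost all cost functions.} Let $\varphi^\theta_z$ be the local flow of $\Omega a_\theta$ on $X^\circ$. The function $z\mapsto\Delta_{\theta_0}(\varphi^{\theta_0}_z(\bar x),\bar x)$ is analytic on an interval and is not identically zero. So its derivative of some order $j$ at $z=0$ is nonzero. Define
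\[
h(x,\theta)=\left.\frac{d^j}{dz^j}\right|_{z=0}\Delta_\theta(\varphi^\theta_z(x),x).
\]
This function is obtained by applying the operator $(\Omega a_\theta(x))\cdot\nabla_x$ to $\Delta_\theta(x,y)$ a total of $j$ times and then setting $y=x$. It is therefore analytic in $x\in X^\circ$ and polynomial in $\theta$. Put $Q(\theta)=h(\bar x,\theta)$, so that $Q(\theta_0)\neq0$. Whenever $Q(\theta)\neq0$, the function $h(\cdot,\theta)$ is nonzero on a dense subset of $X^\circ$.

\emph{Step 3: ladders in every open set.} Fix such a $\theta$ and a nonempty open set $U\subset X^\circ$. Choose $x\in U$ with $h(x,\theta)\neq0$. Then $a_\theta(x)\neq0$, since otherwise the flow would fix $x$. Choose a vector $e$ with $a_\theta(x)\cdot e=1$, and near the origin define
\[
\Phi(z,q)=\varphi^\theta_z(x+qe),\qquad G(z,z',q)=\Delta_\theta(\Phi(z,q),\Phi(z',q)).
\]
We have $(\partial_1G)(z,z,q)=a_\theta\cdot\Omega a_\theta=0$, and $G(z,0,0)$ has a nonzero $j$th derivative at $0$. Lemma~\ref{factor} gives $G=(z-z')^kB$ with $k$ odd and $3\leq k\leq j$. Integrating the derivative with respect to $q$ yields
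\[
\Delta_\theta(\Phi(z,q),\Phi(z',q'))=(q-q')H(z,q,z',q')+(z-z')^kB(z,z',q'),
\]
where $H$ is continuous and equals $a_\theta(x)\cdot e=1$ at the origin.

Choose $(z^*,q^*)$ close to the origin such that $\Phi(z^*,q^*)\in U$, $B^*=B(z^*,z^*,q^*)\neq0$, and $H^*=H(z^*,q^*,z^*,q^*)>0$. Let $\kappa$ be the real $k$th root of $H^*/B^*$. With the sequence of Lemma~\ref{planar}, put
\[
x_t=\Phi(z^*+\eta\kappa z_t,\ q^*+\eta^kq_t).
\]
That sequence is bounded. Hence, as $\eta\downarrow0$, uniformly in $s$ and $t$,
\[
\Delta_\theta(x_t,x_s)=\eta^kH^*\left[(1+o(1))(q_t-q_s)+(1+o(1))(z_t-z_s)^k\right].
\]
Once both $o(1)$ terms are smaller in absolute value than the constant $b$ of Lemma~\ref{planar}, the right side is at least $\eta^kH^*b(t+1)^{-\beta_k}$ for $s<t$. So for small $\eta$ we have a $\beta_k$-ladder in $U$.

Let $\beta<1$ be the largest $\beta_k$ over odd $k$ with $3\leq k\leq j$. Lemma~\ref{pump} gives the theorem with $\gamma=1-\beta$.
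\end{pf}

Exceptional cost functions can occur. The game $\pi(x,y)=x_1y_2$ on $[1,2]^2$ has no exact potential, but $\Delta(x,y)=x_2y_2(x_1/x_2-y_1/y_2)$. A player who imitates exactly when he is beaten loses at most four times the total increase of his ratio $y_1/y_2$, and so at most $6$.

The exponent in Theorem~\ref{main} may be small. It is close to one when the potential condition fails in many independent directions. Define the skew-symmetric matrix
\[
A_{ij}(x)=\frac{\partial^2\pi}{\partial x_i\partial y_j}(x,x)-\frac{\partial^2\pi}{\partial x_j\partial y_i}(x,x).
\]
It vanishes in exact potential games and is unaffected by smooth costs. The next theorem therefore applies to $\pi_c$ for \emph{every} smooth $c$ if it applies to $\pi$.

\begin{theo}\label{rate}
There are absolute constants $C$ and $r_0$ with the following property. Let $\pi$ be smooth, and suppose $A(x)$ has rank at least $r\geq r_0$ on a dense subset of $X^\circ$. Then for every beaten $y_0$ there are $b>0$ and a sequence $(x_t)$ against which every copier starting at $y_0$ has
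\[
L_T\geq b\,T^{1-Cr^{-1/3}}\quad\mbox{for all }T\geq1.
\]
If $\pi$ is analytic, it suffices that the rank be at least $r$ at one point of $X^\circ$.
\end{theo}

\begin{pf}
The last sentence follows from the identity theorem, applied to a minor of $A$. Put $n=\lfloor r/2\rfloor-1$ and $m=\lfloor(n/C_1)^{1/3}\rfloor$. Choose $C$ and $r_0$ such that $m\geq1$ and $11/m<Cr^{-1/3}<1$ for all $r\geq r_0$. By Lemma~\ref{pump}, it suffices to find an $(11/m)$-ladder in a given nonempty open set $U\subset X^\circ$.

After shrinking $U$, the rank of $A$ is at least $r$ throughout $U$. With $a$ as before, differentiation gives $\partial_ja_i-\partial_ia_j=2A_{ij}$. So $a(\bar x)\neq0$ for some $\bar x\in U$. On the hyperplane orthogonal to $a(\bar x)$, the form $A(\bar x)$ has rank at least $r-2$. It is therefore nondegenerate on some subspace $W$ of this hyperplane of dimension $2n$.

Restrict the one-form $\alpha=a\cdot dx$ to the affine space $\bar x+W+\R a(\bar x)$. At $\bar x$ its kernel is $W$, and $d\alpha$ is nondegenerate there. That is, $\alpha$ is a contact form near $\bar x$. Darboux's theorem says that any two contact forms in the same dimension are locally related by a diffeomorphism (Geiges, 2008, Theorem~2.5.1). Hence there is a smooth map $\Phi$ from a neighborhood of $0\in\R^{2n+1}$ into $U$ with $\Phi^*\alpha=dq+\omega(dz,z)$.

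Consider $R(p,p')=\Delta(\Phi(p),\Phi(p'))-D_n(p,p')$. It is antisymmetric, and by the choice of $\Phi$ its derivative in $p$ vanishes on the diagonal. For a fixed midpoint it is thus an odd function of $p-p'$ without a linear term. So near the origin
\begin{equation}\label{cubic}
R(p,p')=O(|p-p'|^3).
\end{equation}

Take the bounded sequence $p_t=(z_t,q_t)$ of Lemma~\ref{symp}, and write $D_{ts}=D_n(p_t,p_s)$ for $s<t$. Then $|z_t-z_s|^2\leq D_{ts}/b$ and $|q_t-q_s|\leq D_{ts}+|z_s||z_t-z_s|$. By boundedness, $|p_t-p_s|^3=O(D_{ts})$ uniformly in $s$ and $t$. Put $x_t=\Phi(\eta z_t,\eta^2q_t)$. By (\ref{cubic}),
\[
\Delta(x_t,x_s)\geq\eta^2D_{ts}-O(\eta^3)D_{ts}\geq\tfrac12\eta^2b(t+1)^{-11/m}
\]
for small $\eta>0$.
\end{pf}

We next allow the player to use any action, and we include the case $d=1$. Arbitrarily little uncertainty about costs can be enough to defeat him.

\begin{theo}\label{learning}
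Let $\pi$ be analytic without an exact potential. There is $\gamma>0$ with the following property. Let $c_0$ be a cost function for which $\pi_{c_0}$ has an unbeaten action, and let $\varepsilon>0$. For every learning rule and every $y_0$, there are a continuous cost function $c$ with $\max|c-c_0|\leq\varepsilon$ and a sequence $(x_t)$ such that, in the game $\pi_c$,
\[
\limsup_{T\to\infty}\frac{L_T}{T^\gamma}=\infty\ \mbox{ almost surely},\qquad\limsup_{T\to\infty}\frac{\mathbb{E}L_T}{T^\gamma}=\infty.
\]
If $A$ has rank at least $r\geq r_0$ at some point, one can take $\gamma=1-Cr^{-1/3}$.
\end{theo}

Such a $c_0$ always exists: $c_0=\Delta(\cdot,x^*)$ makes any given $x^*$ unbeaten.

\medskip
\begin{pf}
We create ladders by lowering costs on sets so small that the rule is unlikely to find them before the opponent uses them.

\emph{Step 1: ladders with assigned costs.} We claim that there is $\beta<1$ such that, for every nonempty open $U\subset X^\circ$ and every $\delta>0$, there are $b>0$, actions $\bar x_i\in U$, and numbers $\nu_i\in[-\delta,\delta]$, $i\geq0$, with
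\begin{equation}\label{priced}
\Delta(\bar x_i,\bar x_l)-\nu_i+\nu_l\geq b(i+1)^{-\beta}\quad\mbox{for all }l<i.
\end{equation}
Under the rank condition, the proof of Theorem~\ref{rate} gives this with $\nu_i=0$ and $\beta<Cr^{-1/3}$.

In general, take a triple with $\cyc\neq0$ so close to an interior point that the quadratic curve $\xi$ passing through it at times $0,1,2$ stays in $X^\circ$ on $(-1,3)$. The function $\cyc(\xi(z),\xi(z'),\xi(z''))$ is analytic and not identically zero, so it has a nonzero partial derivative of some order $j$ at the origin. For the translated curve $\xi_x=x+\xi-\xi(0)$, the same derivative is analytic in $x\in X^\circ$. It is therefore nonzero for some $x\in U$.

For this $x$, let $F$ be a primitive of $a(\xi_x)\cdot\xi_x'$ near $0$. The function $\Delta(\xi_x(z),\xi_x(z'))-F(z)+F(z')$ is not identically zero, because its cyclic sum is not. Lemma~\ref{factor}, without the variable $q$, gives
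\[
\Delta(\xi_x(z),\xi_x(z'))=F(z)-F(z')+(z-z')^kB(z,z').
\]
Here $k\leq j$, since the cyclic sum of the right side vanishes to order at least $k$ at the origin. Choose $z^*$ near $0$ with $\xi_x(z^*)\in U$ and $B(z^*,z^*)\neq0$, and let $\kappa^k=1/B(z^*,z^*)$. With the sequence of Lemma~\ref{planar}, put
\[
\bar x_i=\xi_x(z^*+\eta\kappa z_i),\qquad\nu_i=F(z^*+\eta\kappa z_i)-F(z^*)-\eta^kq_i.
\]
The left side of (\ref{priced}) is $\eta^k[q_i-q_l+(1+o(1))(z_i-z_l)^k]$, uniformly as $\eta\downarrow0$. So the claim holds for small $\eta$, with $\beta$ the largest $\beta_k$ over odd $k$ with $3\leq k\leq j$. Fix any $\gamma\in(0,1-\beta)$.

\emph{Step 2: planning a stage.} We construct cost functions $c_0\geq c_1\geq\cdots$ and actions $x_0,x_1,\dots$ in stages $m=1,2,\dots$. Assume $\varepsilon\leq1$ and put $\varepsilon_m=2^{-m}\varepsilon$. Suppose stage $m$ begins in period $t_0$, with a cost function $\bar c=c_{t_0}$ under which some action $x^*$ is unbeaten.

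Apply Step~1 with $U$ close to $x^*$ and $\delta$ small, and add $\bar c(x^*)-\varepsilon_m/2$ to every $\nu_i$. This preserves (\ref{priced}). By uniform continuity we can ensure that, for all $i$ and all $y\in X$,
\[
\bar c(\bar x_i)-\nu_i<\varepsilon_m,\qquad\Delta(\bar x_i,y)-\nu_i+\bar c(y)\geq\varepsilon_m/4.
\]
Choose the length $n$ of the stage so large that $g=\frac12bn^{-\beta}$ satisfies
\begin{equation}\label{long}
g<\varepsilon_m/4,\qquad ng\geq m(t_0+n)^\gamma.
\end{equation}
For $0\leq i<n$ choose open balls $U_i\subset X^\circ$ around $\bar x_i$ so small that, for all $x,x'\in U_i$,
\begin{align}
\bar c(x)-\nu_i-\Delta(x,x')&<\varepsilon_m,\label{ca}\\
\Delta(x,y)-\nu_i+\bar c(y)&>g\quad\mbox{for all }y\in X,\label{cb}\\
\Delta(x,y)-\nu_i+\nu_l+\Delta(y,y')&>g\quad\mbox{for all }l<i\mbox{ and }y,y'\in U_l.\label{cc}
\end{align}

\emph{Step 3: hiding the ladder.} Treat the periods $t=t_0+i$, $0\leq i<n$, in order, and put $g_t=g$. Let $y^t_0,\dots,y^t_t$ be the actions that the rule takes against $x_0,\dots,x_{t-1}$ when the cost function is $c_t$ from the start. These random variables are all defined with the same seed. Their distributions have only countably many atoms. So we can choose $x_t\in U_i$ and an open ball $B_t\subset U_i$ centered at $x_t$ such that
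\begin{equation}\label{hide}
x_0,\dots,x_{t-1}\notin B_t,\qquad\Pr\left(y^t_s\in B_t\mbox{ for some }s\leq t\right)\leq2^{-t}.
\end{equation}
Define
\[
\psi_t(y)=\nu_i+\Delta(y,x_t)+M_t|y-x_t|,\qquad c_{t+1}=\min\{c_t,\psi_t\},
\]
with $M_t>0$ so large that $\psi_t\geq\bar c$ outside $B_t$. Then $c_{t+1}=c_t$ outside $B_t$.

For each $y$, either $c_t(y)=\bar c(y)$, or $c_t(y)=\psi_s(y)$ and $y\in B_s$ for an earlier period $s$ of this stage. Using (\ref{cb}) in the first case and (\ref{cc}) in the second, we obtain
\begin{equation}\label{win}
\Delta(x_t,y)-\nu_i+c_t(y)>g_t\quad\mbox{for all }y\in X.
\end{equation}
Taking $y=x_t$ shows that $c_{t+1}(x_t)=\nu_i$. It follows that
\[
\Delta_{c_{t+1}}(x_t,y)\geq\min\{g_t,M_t|y-x_t|\}\geq0\quad\mbox{for all }y\in X.
\]
Thus $x_t$ is unbeaten under $c_{t+1}$, and the next stage can begin when this one ends. By (\ref{ca}), stage $m$ lowers the cost by at most $\varepsilon_m$ at any point. Hence $c_t$ converges uniformly to a continuous $c$ with $\max|c-c_0|\leq\varepsilon$.

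\emph{Step 4: the loss under $c$.} Fix $t$. By (\ref{hide}), with probability at least $1-2^{1-t}$ we have $y^\tau_s\notin B_\tau$ for all $\tau\geq t$ and all $s\leq\tau$. On this event, for each $\tau\geq t$, the functions $c_\tau$ and $c_{\tau+1}$ agree at $x_0,\dots,x_{\tau-1}$ and at $y^\tau_0,\dots,y^\tau_\tau$. The rule then sees the same history under both, so $y^{\tau+1}_s=y^\tau_s$ for $s\leq\tau$.

Consequently $x_0,\dots,x_{t-1}$ and $y^t_0,\dots,y^t_t$ lie outside every $B_\tau$ with $\tau\geq t$, and $c$ agrees with $c_t$ at these points. Under $c$ the rule therefore plays $y_t=y^t_t$, and $c(y_t)=c_t(y_t)$. Also $c(x_t)=c_{t+1}(x_t)$. So (\ref{win}) gives $\Delta_c(x_t,y_t)>g_t$.

Let $Z$ be the number of periods in which this inequality fails. We have shown that $\mathbb{E}Z\leq4$. Since $g_t\leq1$,
\[
L_T\geq\sum_{t<T}g_t-(1+\max\Delta_c)Z.
\]
By (\ref{long}), the sum is at least $mT^\gamma$ when $T$ is the end of stage $m$. Both assertions follow.
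\end{pf}

Together with Remark~\ref{known}, Theorems~\ref{main} and~\ref{learning} turn the characterization of DOS into a statement about all rules.

\begin{cor}\label{equiv}
For analytic $\pi$ the following are equivalent.
\begin{enumerate}
\item[(i)] The game has an exact potential.
\item[(ii)] Tit-for-tat is essentially unbeatable in $\pi_c$ for every continuous $c$.
\item[(iii)] Some learning rule avoids a money pump in $\pi_c$ for every continuous $c$.
\end{enumerate}
If $d\geq2$, they are also equivalent to the following.
\begin{enumerate}
\item[(iv)] For each $\theta$ in a set of positive Lebesgue measure, some copier avoids a money pump in $\pi_{c_\theta}$.
\end{enumerate}
\end{cor}

We turn to the question of which rules share the guarantee of tit-for-tat. After $t$ periods, call two actions \emph{linked} if they are equal or are joined by a chain of pairs $\{x_s,y_s\}$ with $s<t$. In an exact potential game, with $\Delta(x,y)=f(x)-f(y)$, the observed payoffs determine $f(y)-f(y')$ whenever $y$ and $y'$ are linked. So the player can compute the \emph{revealed lead}
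\[
R_t(y)=\max\{f(y)-f(y'):y'\mbox{ is linked to }y\}\geq0.
\]
An action that has never been played has revealed lead zero.

\begin{theo}\label{rules}
A deterministic learning rule is essentially unbeatable in every continuous exact potential game on $X$ if and only if
\[
R_t(y_t)\geq L_t
\]
in every period $t$ of every play of every such game. In particular, it can try a new action only when it is not behind.
\end{theo}

\begin{pf}
Suppose the condition holds, and let $y'$ attain $R_t(y_t)$. Then
\[
L_{t+1}\leq f(y_t)-f(y')+f(x_t)-f(y_t)=\Delta(x_t,y')\leq\max\Delta.
\]

Conversely, suppose the rule is essentially unbeatable in all these games, and fix a play up to the choice of $y_t$. Let $\tilde f\geq0$ be a continuous function that agrees with $R_t$ at $y_t$ and at the finitely many actions played before. Put $h=\tilde f-f$ and
\[
\tilde\pi(x,y)=\pi(x,y)+\tfrac12\left(h(x)-h(y)\right).
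\]
This is an exact potential game with relative payoff $\tilde f(x)-\tilde f(y)$. Since $h(x_s)=h(y_s)$ for $s<t$, the same history arises in $\tilde\pi$, and the rule again chooses $y_t$. Let the opponent now play a maximizer of $\tilde f$. Essential unbeatability gives
\[
L_t+\max\tilde f-R_t(y_t)\leq\max\tilde f-\min\tilde f\leq\max\tilde f,
\]
which is the condition.
\end{pf}

\begin{cor}\label{memory}
Suppose $y_t$ is a fixed function of the two actions and two payoffs of period $t-1$. This rule is essentially unbeatable in every continuous exact potential game on $X$ if and only if it is a DOS imitation rule.
\end{cor}

\begin{pf}
Sufficiency is part of Remark~\ref{known}. For necessity, consider a period in which the opponent plays $x$ and the player plays $y$. Any payoffs that such a period can have also occur in some exact potential game.

Suppose $x$ beats $y$, and let this be period $0$. Then $L_1>0$, and $x$ is the only action with a positive revealed lead. By Theorem~\ref{rules} the response is $x$.

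Suppose $x$ does not beat $y$ and the response is some $y'\notin\{x,y\}$. Choose $y_0\notin\{x,y,y'\}$, and introduce a cost that vanishes at $x$ and $y$ and is large at $y_0$. Let $x_0=y$. The first case gives $y_1=y$. Now $x_1=x$ reproduces the given actions and payoffs, so $y_2=y'$. For a large enough cost, $L_2>0=R_2(y')$, contrary to Theorem~\ref{rules}.
\end{pf}

The next result shows what copying can still achieve. Its part (a) shows that the loss of the best copier is sublinear in every fixed dimension. Part (b) shows that Theorem~\ref{main} fails for $d=1$, and that it matters whether actions must be copied whole. The strategy is to solve the game restricted to the available actions, as in the double oracle method of McMahan, Gordon, and Blum (2003).

\begin{prop}\label{upper}
Suppose the player knows $\Delta$. The following bounds hold uniformly over $y_0$ and $(x_t)$.
\begin{enumerate}
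\item[(a)] If $d\geq2$ and $\Delta$ is Lipschitz, some copier has $\mathbb{E}L_T\leq O(T^{1-1/d})$.
\item[(b)] Let $X$ be a product of intervals and $\Delta$ twice continuously differentiable on $X\times X$. A player who may take each coordinate from a different past action can keep $\mathbb{E}L_T$ below a constant. For $d=1$ he is a copier.
\end{enumerate}
\end{prop}

\begin{pf}
Let $Y_t$ be the finite set of actions available in period $t$. The zero-sum game $\Delta$ on $Y_t$ has value zero. Let the player use an optimal mixed strategy in it, and let $u_t(x)$ be his expected loss against $x$. Then $u_t\leq0$ on $Y_t$.

(a) We have $u_t(x_t)\leq O(\delta_t)$, where $\delta_t$ is the distance from $x_t$ to $Y_t$. The points $x_t$ with $\delta_t\geq\delta$ are $\delta$-separated, so there are $O(\delta^{-d})$ of them. Hence the $j$th largest $\delta_t$ is $O(j^{-1/d})$. Sum over $j\leq T$.

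(b) Here $Y_t$ is a product grid. Let $x'$ be the point of its convex hull nearest to $x_t$. Then $u_t(x_t)-u_t(x')$ is at most a constant times the amount by which the sides of the hull grow when $x_t$ is added. These amounts have a bounded sum.

Let $l_i\leq x'_i\leq r_i$ be the nearest grid values in coordinate $i$. Linear interpolation, one coordinate at a time, gives
\[
u_t(x')\leq M\sum_i(x'_i-l_i)(r_i-x'_i),
\]
where $M$ bounds the second derivatives of $\Delta$. The grid values cut side $i$ of $X$ into intervals, and the sum of their squared lengths never increases. If the $i$th term above is nonzero, then $x_t$ splits $[l_i,r_i]$ at $x'_i$, and this sum falls by twice that term. So these terms also have a bounded sum over time.
\end{pf}

We close with three applications.

\begin{ex}[Cournot Duopoly]
{\upshape Let revenue be $\pi(x,y)=xP(x+y)$ on an interval, with analytic inverse demand $P$. Then $\partial^2\Delta/\partial x\partial y=(x-y)P''(x+y)$, so there is an exact potential if and only if $P$ is affine. By Corollary~\ref{equiv}, the linear demand treated by DOS is the only analytic demand for which any learning rule avoids a money pump under all continuous costs. If the firms meet in $d\geq2$ markets with analytic demands, at least one of them nonlinear, then Theorem~\ref{main} applies.}
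\end{ex}

\begin{ex}[Contest with Several Prizes]
{\upshape Let $\pi(x,y)=\sum_{i=1}^dx_i/(x_i+y_i)$ on $[1,3]^d$, with $d\geq2$. Three actions that differ only in one coordinate, where they equal $3$, $2$, and $1$, have $\cyc=\frac15+\frac13-\frac12\neq0$. For almost every quadratic effort cost, every copier is subject to a money pump.}
\end{ex}

\begin{ex}[Attack and Defense]
{\upshape On each of $m$ fronts a player chooses an attack level $x_i\in[0,1]$ and a defense level $x_{m+i}\in[0,1]$. His payoff is $\sum_{i=1}^mx_i(1-y_{m+i})-c(x)$. The matrix $A$ has full rank $d=2m$. Let $d\geq r_0$, let $c$ be smooth and Lipschitz, and let the initial action be beaten. By Theorem~\ref{rate} and Proposition~\ref{upper}, the worst-case expected loss of the best copier lies between constant multiples of $T^{1-Cd^{-1/3}}$ and $T^{1-1/d}$.}
\end{ex}

\section{Discussion\label{discussion}}

For analytic games, the condition that DOS found for tit-for-tat is the condition under which any rule can keep its total loss bounded whatever the costs are. With an exact potential, the simplest imitation loses at most one period's lead. Without one, the opponent can be paid many times for the same improvement. She need not mislead the player or lead him around a cycle, since each of her actions beats all her earlier ones.

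The results concern total losses. They are compatible with an average loss that tends to zero, although Theorem~\ref{rate} shows that for a copier this convergence can be very slow. We have not determined the best exponents, and a gap remains between Theorem~\ref{rate} and Proposition~\ref{upper}. The cost function in Theorem~\ref{learning} depends on the rule and is only continuous, so that theorem says nothing about a player who can experiment and knows that costs are smooth.

Finally, Corollary~\ref{equiv} needs more than the compactness and continuity assumed by DOS. On a finite action set, the copier of Proposition~\ref{upper} has an expected loss of at most $|X|\max\Delta$ in every game. We do not know how far analyticity can be weakened on convex action sets.

\end{document}
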